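# THE PRICE OF IRREVERSIBLE DELETION: SCORE-BASED CONFORMAL CALIBRATION ACROSS MANY MODEL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Class-Incremental Learning (CIL), the calibration memory of a class shrinks while the model keeps changing, and a deleted sample cannot be scored again. A recent analysis assigns a class with $m$ samples a prediction-set disagreement of order $m^{-1/2}$ and optimizes how many samples each class keeps. We determine how much can be gained by also choosing which samples to keep. Suppose a class starts with $m_0$ samples, carries at most $m_j$ through update $j$, and that this update moves score ranks by at most $\kappa_j$ on average. We assume continuous scores, quotas fixed in advance, and policies that see samples only through their scores. After $T$ updates, the minimax probability of deviating from the oracle decision is of order $\sqrt V$, where

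$$V=\frac1{m_0}+\sum_{j=1}^T\Big(\frac1{m_j}-\frac1{m_{j-1}}\Big)\varphi(\kappa_j+\dots+\kappa_T)$$

and $\varphi(r)=r\log(e/r)$ for $r\le1$, $\varphi(r)=1$ otherwise. This holds up to an additive $O(\log m_T/m_T)$, with constants that depend only on the miscoverage level. When the additive term is negligible, the same order is optimal for disagreement among sufficiently accurate policies, even with a shared seed. The upper bound is attained by **DAT**, a **D**rift-**A**ware **T**hinning policy whose finite-sample coverage holds however the model drifts. A variant that knows neither the drift nor the horizon loses a factor $O(\sqrt{\log\log m_1})$ in the leading term at every task. On some schedules this factor is unavoidable, even when the drift bounds are known.

## 1 INTRODUCTION

Conformal Prediction (CP) in CIL requires a stored calibration set, because each model update changes the scores. Under a fixed budget, old classes must repeatedly give up samples to make room for new ones. The BACA paper (Anonymous, 2026) studies the resulting instability. It shows that two independent calibrations with $m$ samples disagree about class $c$ with probability asymptotic to $a_c/\sqrt m$. It then minimizes $\sum_c a_c/\sqrt{m_c}$ and protects some classes against future deletion.

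That analysis treats the retained samples as a uniform random sample, so their number is all that matters. However, each sample is scored just before it is deleted. If the ranking will change little afterwards, this score reveals nearly everything the sample would have contributed. Two questions follow: *(i)* what is the least possible cost of a sequence of deletions, and *(ii)* can this cost be attained without making coverage depend on assumptions about future models?

We answer both for score-based policies with fixed quotas and continuous scores. Our contributions are as follows:

- **A Lower Bound for Repeated Deletion.** Each deletion has a price determined by the drift that comes after it. These prices add up in the squared error, with constants independent of the number of updates, once their sum exceeds $2(\log(em_T)/m_T)^2$.
- **A Matching Policy.** Given the drift bounds, DAT attains this rate up to an additive $O(\log m_T/m_T)$. Its coverage is at least $1-\alpha$ even if those bounds are wrong.
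- **The Cost of Serving Every Task.** One policy is within an iterated logarithm of the optimal squared error at all tasks, up to a similar additive term. An example shows that this factor cannot be removed.

## 2 RELATED WORK

**Conformal prediction under model updates.** Gao & Liu (2025) apply CP to continual learning. Shihab et al. (2026) rescore a stored buffer after each update and obtain exact coverage with accuracy $O(m^{-1/2})$. These accuracy bounds, like those of Anonymous (2026), depend on the current buffer size. Papamichalis et al. (2026) prove lower bounds for exact replication of a threshold, with a frozen score and an i.i.d. sample. We know of no earlier minimax bound for a sequence of deletions interleaved with score changes.

**Sampling with a proxy.** With one update, our problem is a two-phase sampling design (Neyman, 1938). Zrnic & Candès (2024) sample where a proxy is uncertain, and Li et al. (2025) guard against misspecified uncertainty. Kluger & Bates (2026) add labels in several waves. In our setting the sample can only shrink, and the proxy changes between rounds.

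**Borrowed tools.** Our estimator is an augmented inverse-probability-weighted estimator (Robins et al., 1994). Weights that grow with the distance from a target rank appear in relative-error quantile sketches (Cormode et al., 2021), where the order is fixed. The coverage proof adapts conformal risk control (Angelopoulos et al., 2024). Bhattacharyya & Barber (2024) obtain a related one-weight correction for a single stratified sample. Our lower bound interpolates between two distributions, as in the coin problem of Impagliazzo et al. (2022).

## 3 PRELIMINARIES & PROBLEM SETUP

**Scores and drift.** Fix a class and a level $\alpha\in(0,1)$, and put $p=1-\alpha$. The models are independent of the calibration data. A sample of the class is described by its scores $(S_0,\dots,S_T)$ under successive models. Their joint law $P$ has continuous marginal CDFs $F_j$, and $U_j=F_j(S_j)$ is the rank. Let $\mathcal P(\kappa)$ be the set of such laws with

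$$\mathbb E|U_j-U_{j-1}|\le\kappa_j,\qquad 1\le j\le T. \tag{1}$$

The left side is Spearman's footrule. It is unaffected by increasing transformations of the scores.

**Policies.** Fix quotas $N=m_0\ge m_1\ge\dots\ge m_T\ge16$. A policy sees $S_0$ on a pool of $N$ i.i.d. samples. Before update $j$ it keeps at most $m_j$ of its current samples, and afterwards it sees $S_j$ on those samples only. It may randomize and may remember every score it has seen. After update $t$ it outputs a measurable set $\Gamma_t\subseteq\mathbb R$. The class enters the prediction set of an input when the input's score lies in $\Gamma_t$.

**Error and disagreement.** For a fresh sample, define

$$\mathrm{Err}_t(P)=\Pr\big[\mathbb I\{S_t\in\Gamma_t\}\ne\mathbb I\{U_t\le p\}\big],\qquad D_t(P)=\Pr\big[\mathbb I\{S_t\in\Gamma_t^A\}\ne\mathbb I\{S_t\in\Gamma_t^B\}\big].$$

Runs $A$ and $B$ use independent pools and may share a random seed. The triangle inequality gives $D_t\le2\,\mathrm{Err}_t$.

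Anonymous (2026) draws the test input from the whole deployment population. If its score law has density in $[r_-,r_+]$ relative to that of the class, then $D_t$ changes by a factor in $[r_-,r_+]$.

**Notation.** Let $\varphi(r)=r\log(e/r)$ on $[0,1]$, with $\varphi(0)=0$, and let $\varphi(r)=1$ for $r>1$. This function is concave and nondecreasing. Put

$$V_t=\frac1N+\sum_{j=1}^t\Big(\frac1{m_j}-\frac1{m_{j-1}}\Big)\varphi(\kappa_j+\dots+\kappa_t),\qquad \rho_t=\frac{\log(em_t)}{m_t}. \tag{2}$$

Suprema over $P$ range over $\mathcal P(\kappa)$. Positive constants $c,C$ depend only on $\alpha$ and may change between occurrences.

## 4 THEORETICAL ANALYSIS OF REPEATED DELETION

We first give the lower bound, then the matching guarantee, and finally the cost of serving all tasks with one memory. Proofs are in Appendix A.

**What no policy can avoid.** A policy that ignores the data has zero disagreement, so a lower bound on $D_T$ needs an accuracy condition.

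**Theorem 1 (Lower bound for repeated deletion).** *Suppose $V_T\ge2\rho_T^2$. Then every policy satisfies*

$$\sup_P\mathrm{Err}_T(P)\le c\,\frac{V_T}{\rho_T}\quad\Longrightarrow\quad\sup_PD_T(P)\ge c\sqrt{V_T}. \tag{3}$$

*Consequently, every policy has $\sup_P\mathrm{Err}_T(P)\ge c\sqrt{V_T}$.*

The accuracy condition allows errors far above $\sqrt{V_T}$ when $V_T\gg\rho_T^2$. Thus, accepting a bias within this range does not improve the order of the worst-case disagreement. If $\kappa_T$ is bounded below, then $V_T\asymp1/m_T$, and the $m^{-1/2}$ rate of Anonymous (2026) is optimal.

**What can be attained.** Section 5 defines two versions of DAT. The *tuned* version is given $T$ and $\kappa$.

**Theorem 2 (Matching policy with drift-free coverage).** *Tuned DAT respects the quotas and satisfies the following.*

*(a) For every law with continuous marginals, whether or not (1) holds, and every $1\le t\le T$,*

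$$1-\alpha\le\Pr(S_t\in\Gamma_t)\le1-\alpha+C\rho_t.$$

*(b) For every $P\in\mathcal P(\kappa)$,*

$$D_T(P)\le2\,\mathrm{Err}_T(P)\le C\big(\sqrt{V_T}+\rho_T\big).$$

When $V_T\ge C\rho_T^2$, DAT meets the accuracy condition in (3), so both bounds are of order $\sqrt{V_T}$. Uniform retention pays the full increment $1/m_j-1/m_{j-1}$ in squared error for each deletion. An optimal policy pays this increment discounted by $\varphi$ of the remaining drift.

**One memory for all tasks.** The best samples to keep depend on how long they must serve. Let $L=1+\log\log(em_1)$.

**Theorem 3 (Cost of serving every task).**

*(a) Untuned DAT uses neither $T$ nor $\kappa$. It respects the quotas and has the coverage guarantee of Theorem 2(a). For every $\kappa$, every $P\in\mathcal P(\kappa)$ and every $1\le t\le T$,*

$$D_t(P)\le2\,\mathrm{Err}_t(P)\le C\big(\sqrt{LV_t}+L\rho_t\big).$$

*(b) Let $T\ge16$, $m_1=\dots=m_T=m$, $\kappa_j=1/T$ and $N\ge mT$. Suppose a policy, which may know these values, has $\sup_P\mathrm{Err}_t(P)\le c\sqrt{t/T}$ for all $1\le t\le T$. Then for some $t$,*

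$$\sup_PD_t(P)\ge c\sqrt{V_t\log\log T}.$$

Take $T=\lfloor\sqrt m\rfloor$ with $m$ large. Then $V_t\ge m^{-3/2}$, untuned DAT meets the condition in (b), and the two parts match. Each task separately admits disagreement $O(\sqrt{V_t})$, but serving all of them costs a factor $\Theta(\sqrt{\log\log m})$.

## 5 DAT: DRIFT-AWARE THINNING

DAT has three components: (1) *Boundary Estimation* locates the current threshold; (2) *Distance-Weighted Deletion* preferentially removes samples far from it; and (3) *Corrected Calibration* records the imbalance that deletion introduces.

Deletion takes place in rounds. Let $j_1=1$, let $j_{\ell+1}$ be the first $j$ with $m_j<m_{j_\ell}/2$, and put $M_\ell=m_{j_\ell}$. Round $\ell$ occurs just before update $j_\ell$. Keeping at most $M_\ell/2$ samples respects all quotas until the next round.

### 5.1 Boundary Estimation

The first $\lfloor M_1/4\rfloor$ pool samples form a *pilot*. The other $n\ge3N/4$ are *main samples*.

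In round $\ell$, cut the pilot to its first $\lfloor M_\ell/4\rfloor$ members. For each main sample, let $\hat U_\ell$ be the pilot's empirical CDF of $S_{j_\ell-1}$, evaluated at that sample's score. Put

$$Y_\ell=\mathbb I\{\hat U_\ell>p\},\qquad\varepsilon_\ell=2\sqrt{\log M_\ell/M_\ell}\in[1/M_\ell,1].$$

### 5.2 Distance-Weighted Deletion

Each main sample starts with weight $1/n$. Its target weight in round $\ell$ is

$$W_\ell=32\,\psi_\ell(|\hat U_\ell-p|)/M_\ell. \tag{4}$$

A surviving sample of weight $w\ge W_\ell$ is left unchanged. If $w<W_\ell$, it receives weight $W_\ell$ with probability $w/W_\ell$. Otherwise it is deleted and its weight becomes zero. All coins are independent.

The two versions differ only in the profile $\psi_\ell$:

$$\begin{aligned}\text{tuned:}&\quad\psi_\ell(z)=\max(z,b_\ell)\log(e/b_\ell),&&b_\ell=\max\Big\{\varepsilon_\ell,\ \min\big(1,\textstyle\sum_{j=j_\ell}^T\kappa_j\big)^{1/2}\Big\},\\ \text{untuned:}&\quad\psi_\ell(z)=L_\ell\,\varphi(\max(z,\varepsilon_\ell)),&&L_\ell=1+\log\log(e/\varepsilon_\ell).\end{aligned} \tag{5}$$

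### 5.3 Corrected Calibration

DAT stores one scalar $A$, initially zero. After round $\ell$, it adds $\sum_i(w_i^{\rm old}-w_i^{\rm new})Y_{\ell,i}$ to $A$. After update $t$, it outputs

$$\Gamma_t=\{s:\hat H(s)>\alpha-\delta\},\qquad\hat H(s)=A+\sum_iw_i\,\mathbb I\{S_{t,i}\ge s\},\qquad\delta=64\rho_t/\alpha. \tag{6}$$

Only surviving samples are needed to compute this set.

**Algorithm 1** Drift-Aware Thinning (DAT)

1. Split the pool into pilot and main samples, and set $A=0$.
2. Before each update $j_\ell$:
   - **Stage 1.** Cut the pilot and compute $\hat U_\ell$ and $Y_\ell$.
   - **Stage 2.** Thin the main samples using (4). If more than $M_\ell/4$ remain, *abort*: delete everything and output $\mathbb R$ from then on.
   - **Stage 3.** Update $A$.
3. After each update $t$, rescore the survivors and output (6).

## 6 CONSEQUENCES FOR A FIXED BUDGET

Suppose one class arrives per task and all classes share a budget $M_{\rm cal}$ equally. Consider the first class, under a model whose updates become smaller over time.

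**Corollary 4 (Polynomially decaying drift).** *Let $m_j=\lfloor M_{\rm cal}/j\rfloor$, $N\ge M_{\rm cal}$ and $\kappa_j=j^{-\beta}$ with $\beta>0$. Suppose $2\le T\le c\sqrt{M_{\rm cal}}/\log M_{\rm cal}$. Then the minimax error at task $T$ has the order below, with constants depending on $\alpha$ and $\beta$. So does the minimax disagreement among policies meeting the accuracy condition in (3).*

| Drift exponent | Optimal order, multiplied by $\sqrt{M_{\rm cal}}$ |
|---|---|
| $\beta\le1$ | $\sqrt T$ |
| $1<\beta<2$ | $T^{1-\beta/2}\sqrt{\log T}$ |
| $\beta=2$ | $\log T$ |
| $\beta>2$ | $1$ |

Uniform retention has disagreement of order $\sqrt{T/M_{\rm cal}}$ in every row. For $\beta>2$, the class is calibrated as well, up to a constant, as if it had kept the entire budget.

The same upper bounds hold for later classes whose pools also have size at least $M_{\rm cal}$. For $\beta>2$, the disagreement summed over $T$ classes is therefore $O(T/\sqrt{M_{\rm cal}})$. The oracle allocation of Anonymous (2026), with equal demands, gives order $T^{3/2}/\sqrt{M_{\rm cal}}$.

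## 7 CONCLUSION AND FUTURE WORK

For score-based policies with fixed quotas, the cost of irreversible deletion is determined by the quota schedule and the drift remaining at each deletion. We characterized it up to constants and an additive $O(\rho_T)$, and attained it with coverage that needs no drift assumption.

The results concern orders of magnitude, and we report no experiments. Our constants are too large for DAT to help at a few dozen samples per class. The lower bounds do not cover policies that exploit input features or model internals, or quotas that react to observed scores. Extending them to these settings remains open.

## A PROOFS

### A.1 A Family of Hard Instances

**Construction.** Put $a=\min(\alpha,p)$ and fix $t\le T$. For $0\le j\le t$, take functions $g_j\ge0$ and $0\le\gamma_j\le1/2$ on $[0,1]$. Assume that $g_j$ vanishes on $(a,1]$ and that $\sum_jg_j\le1/8$ pointwise.

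For $\theta\in[0,1]$, define $P_\theta$ as follows. Draw $U$ uniformly from $[0,1]$, and put $z=|U-p|$ and $\sigma=\operatorname{sgn}(U-p)$. Given $U$, draw independent bits $B_j$ with means

$$\bar g_j=g_j(z)\big(1+\sigma\theta\gamma_j(z)\big),$$

and set

$$S_j=p+(U-p)(-1)^{B_0+\dots+B_j}.$$

For $j>t$, set $S_j=S_t$. Each bit reflects the score across $p$. Write

$$\Delta=\sum_j\int_0^ag_j\gamma_j\,dz.$$

**Densities and drift.** Given $U$, the probability of any reflection is at most $3/16$. Hence every $S_j$ has a density in $[1/2,2]$ on $[0,1]$. Under $P_0$, it is uniform. Using $\int|F_j-F_{j-1}|\le\mathbb E|S_j-S_{j-1}|$, we get

$$\begin{aligned}\mathbb E|U_j-U_{j-1}|&\le\mathbb E|F_j(S_j)-F_j(S_{j-1})|+\mathbb E|(F_j-F_{j-1})(S_{j-1})|\\&\le4\,\mathbb E|S_j-S_{j-1}|=16\int_0^az\,g_j(z)\,dz.\end{aligned} \tag{7}$$

**Movement of the oracle threshold.** Given $U$, an odd number of reflections has probability $\frac12\big(1-\prod_j(1-2\bar g_j)\big)$. Its derivative in each $\bar g_j$ is at least $1-3/8\ge1/2$. Comparing $U=p+z$ with $U=p-z$ gives

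$$P_1(S_t\le p)\ge p+\Delta.$$

Since densities are at most 2, the oracle accepts every score in $E=(p-\Delta/2,p)$ under $P_0$ and rejects every such score under $P_1$.

**Lemma 5 (Interpolation).** *Let $\zeta$ be the shared seed. Let $n_j$ count the samples with $g_j(z)>0$ on which the policy observes $S_j$. Suppose that for all $\theta$,*

$$\sum_j4\sup_z(g_j\gamma_j^2)\ \mathbb E_\theta[n_j\mid\zeta]\le I(\zeta),\qquad\mathbb EI(\zeta)\le\bar I,$$

*where $\bar I>0$. If $\mathrm{Err}_t(P_0)$ and $\mathrm{Err}_t(P_1)$ are at most $\Delta/32$, then*

$$\sup_\theta D_t(P_\theta)\ge\frac{\Delta}{32\sqrt{\bar I}}.$$

**Proof.** Condition on $\zeta$. The output is a function of the private randomness, the pool's values of $U$, and the bits $B_j$ of those samples on which $S_j$ is observed. Only the bits have laws depending on $\theta$.

The decision to observe a bit is made before that bit is seen. The derivative of the log-likelihood is therefore a sum of bounded martingale differences, one per observed bit. Each has conditional variance

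$$\frac{(g_j\gamma_j)^2}{\bar g_j(1-\bar g_j)}\le4g_j\gamma_j^2.$$

The total Fisher information is thus at most $I(\zeta)$.

Fix $s\in E$ and let $y(\theta)=\Pr_\theta(s\in\Gamma_t\mid\zeta)$. By Cauchy–Schwarz,

$$|y'|\le\sqrt{I(\zeta)\,y(1-y)}.$$

The function $G(y)=\int_0^y\sqrt{x(1-x)}\,dx$ is $\frac12$-Lipschitz, with $G(1)=\pi/8$. The event $I(\zeta)\le8\bar I$ has probability at least $7/8$. On that event,

$$\int_0^1y(1-y)\,d\theta\ge\frac{G(y(0))-G(y(1))}{\sqrt{8\bar I}}\ge\frac{\frac\pi8-\frac12(1-y(0))-\frac12y(1)}{\sqrt{8\bar I}}. \tag{8}$$

Given $\zeta$, two runs disagree at $s$ with probability $2y(1-y)$. Since all densities are at least $1/2$,

$$D_t(P_\theta)\ge\int_E\mathbb E[y(1-y)]\,ds.$$

For the same reason, $\int_E\mathbb E[1-y(0)]\,ds$ and $\int_E\mathbb E[y(1)]\,ds$ are each at most $\Delta/16$. Integrating (8) over $s$ and over that event gives

$$\int_0^1D_t(P_\theta)\,d\theta\ge\frac{1}{\sqrt{8\bar I}}\Big(\frac{7\pi}{128}-\frac1{16}\Big)\Delta\ge\frac{\Delta}{32\sqrt{\bar I}}.\qquad\square$$

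### A.2 Proof of Theorem 1

**Rewriting the rate.** Write $V=V_T$ and $\rho=\rho_T$. Put

$$R_0=1,\qquad R_j=\min(1,\kappa_j+\dots+\kappa_T)\ \ (1\le j\le T),\qquad R_{T+1}=0.$$

Summation by parts gives

$$V=\sum_{j=0}^T\frac{\varphi(R_j)-\varphi(R_{j+1})}{m_j}. \tag{9}$$

Let $k_j=R_j-R_{j+1}$, so that $k_j\le\kappa_j$ for $j\ge1$. Let $\mathcal J=\{j:R_j\ge1/m_T\}$. For $j\in\mathcal J$, put $\Lambda_j=\log(e/R_j)$. Then

$$\varphi(R_j)-\varphi(R_{j+1})\le k_j\Lambda_j,\qquad\Lambda_j/m_j\le\rho.$$

The indices outside $\mathcal J$ form a final segment and contribute at most $\varphi(1/m_T)/m_T\le\rho^2\le V/2$ to (9). Hence

$$V':=\sum_{j\in\mathcal J}\frac{k_j\Lambda_j}{m_j}\ge\frac V2.$$

**Choice of instance.** Take $t=T$. For $j\notin\mathcal J$, set $g_j=\gamma_j=0$. For $j\in\mathcal J$, set

$$g_j(z)=\frac{a^2k_j}{32\Lambda_jz^2}\,\mathbb I\big\{a\sqrt{R_j/e}\le z\le a\big\},\qquad\gamma_j(z)=\frac{z\Lambda_j}{2\rho m_j}\le\frac12.$$

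Every $j$ with $g_j(z)>0$ has $R_j\le ez^2/a^2$. The corresponding $k_j$ therefore sum to at most $ez^2/a^2$, and $\sum_jg_j(z)\le e/32<1/8$.

The integral of $1/z$ over the interval defining $g_j$ is $\Lambda_j/2$. By (7), the drift at update $j\ge1$ is at most $a^2k_j/4\le\kappa_j$. Thus every $P_\theta$ lies in $\mathcal P(\kappa)$.

**Conclusion.** Since $n_j\le m_j$, Lemma 5 applies with

$$\Delta=\frac{a^2V'}{128\rho},\qquad I(\zeta)=\bar I=\frac{a^2V'}{32\rho^2}.$$

If $\sup_P\mathrm{Err}_T\le a^2V/(8192\rho)$, it yields $\sup_PD_T\ge a\sqrt V/1024$. This proves (3). The last claim follows from $D_T\le2\,\mathrm{Err}_T$ and $V/\rho\ge\sqrt V$. $\square$

### A.3 Memory and Coverage of DAT

Fix $t$ and write $\rho=\rho_t$. Sums over $\ell$ run over rounds with $j_\ell\le t$. The abort rule enforces the quotas. We analyze the *ideal run*, which never aborts, and then account for aborts.

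**Profiles.** Both profiles in (5) are nondecreasing and constant on $[0,\varepsilon_\ell]$, and $\psi_\ell(z)/z$ is nonincreasing. Direct integration gives $\int_0^1dz/\psi_\ell(z)\le1$. Also $\psi_\ell(1)\le\log(eM_\ell)$.

All weights are therefore at most $\bar w:=32\rho$, and $\delta=2\bar w/\alpha$. Since $M_{\ell+1}<M_\ell/2$ and $M_\ell\ge m_t$,

$$\sum_\ell\frac{\log(eM_\ell)}{M_\ell}\le\rho\sum_{k\ge0}(1+k)2^{-k}=4\rho. \tag{10}$$

**Weights.** Condition on the pilot. The main samples, together with their coins, are i.i.d. For one such sample with score vector $X$, put

$$\omega_0=1/n,\qquad\omega_\ell=\max(\omega_{\ell-1},W_\ell).$$

These are functions of $X$. Given $X$, its weight $w^{(\ell)}$ after round $\ell$ is a martingale. It equals $\omega_\ell$ with probability $1/(n\omega_\ell)$ and is zero otherwise. Hence

$$\mathbb E[w^{(\ell)}\mid X]=\frac1n,\qquad\mathbb E\big[(w^{(\ell)}-w^{(\ell-1)})^2\mid X\big]=\frac{\omega_\ell-\omega_{\ell-1}}n. \tag{11}$$

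Let $w$ be its weight at task $t$, and let $u=\sum_\ell(w^{(\ell-1)}-w^{(\ell)})Y_\ell$ be its contribution to $A$. By (11),

$$\mathbb Eu=0,\qquad\mathbb Eu^2\le\bar w/n,\qquad\mathbb Ew^2\le\bar w/n.$$

The weight increases until deletion, so the negative terms in $u$ total at least $-\bar w$. There is at most one positive term. It is at most $\bar w$ and occurs only if $w=0$. Thus the sample's contribution to $\hat H(s)$ lies in $[-\bar w,\bar w]$ for every $s$.

**Aborts are rare.** The DKW inequality (Massart, 1990) states that an empirical CDF from $k$ i.i.d. samples has uniform error above $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$. Call the pilot *good* if its error in every round $\ell$ is at most $\varepsilon_\ell$. Since $\lfloor M_\ell/4\rfloor\ge M_\ell/8$, round $\ell$ fails this test with probability at most $2/M_\ell$.

For a good pilot, the profile properties give

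$$\psi_\ell(|\hat U_\ell-p|)\ge\tfrac12\psi_\ell(|U_{j_\ell-1}-p|).$$

The number of main survivors is then binomial with mean

$$\mathbb E[1/\omega_\ell]\le\mathbb E[1/W_\ell]\le\frac{M_\ell}{32}\cdot2\cdot2\int_0^1\frac{dz}{\psi_\ell(z)}\le\frac{M_\ell}8.$$

By Chebyshev's inequality, it exceeds $M_\ell/4$ with probability at most $8/M_\ell$. The probability of a bad pilot or an abort by task $t$ is therefore at most $20/m_t$.

**Lower bound on coverage.** Condition on any pilot. Treat the test point as sample $n+1$, with its own weights and coins. Let $H^+$, $A^+$ and $W^+$ be the analogues of $\hat H$, $A$ and the total weight, summed over all $n+1$ samples. Then

$$|H^+-\hat H|\le\bar w,\qquad\mathbb EA^+=0,\qquad\operatorname{Var}A^+\le2\bar w,\qquad\operatorname{Var}W^+\le2\bar w.$$

By (11), the miscoverage probability of the ideal run is

$$q=n\,\mathbb E\big[w_{n+1}\,\mathbb I\{\hat H(S_{t,n+1})\le\alpha-\delta\}\big].$$

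Define $Q(x)=\sum_{i\le n+1}w_i\,\mathbb I\{H^+(S_{t,i})\le x\}$. Exchangeability gives

$$\frac n{n+1}\,\mathbb EQ(\alpha-\delta-\bar w)\le q\le\mathbb EQ(\alpha-\delta+\bar w). \tag{12}$$

The quantity $H^+(S_{t,i})-A^+$ is the total weight at or above $S_{t,i}$, and ties have probability zero. Therefore

$$\min(x-A^+,W^+)-\bar w\le Q(x)\le(x-A^+)_+. \tag{13}$$

Any random variable $\xi$ with mean $\mu$ and variance at most $v$ satisfies

$$\mathbb E\xi_+=\tfrac12(\mu+\mathbb E|\xi|)\le\tfrac12\big(\mu+\sqrt{\mu^2+v}\big). \tag{14}$$

The right side increases with $\mu$. It equals $\alpha$ when $v=2\bar w$ and $\mu=\alpha-\bar w/(2\alpha)$. Since $\alpha-\delta+\bar w\le\alpha-\bar w/(2\alpha)$, inequalities (12)–(14) give $q\le\alpha$. An abort only enlarges the set.

**Upper bound on coverage.** Put $x=\alpha-\delta-\bar w$. The variable $x-A^+-W^+$ has mean at most $-p$ and variance at most $8\bar w$. By (14),

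$$\mathbb E\min(x-A^+,W^+)=x-\mathbb E(x-A^+-W^+)_+\ge x-2\bar w/p.$$

Now (12) and (13) give $q\ge\alpha-C\rho$. Aborts add at most $20/m_t$ to the coverage. This proves the coverage claims for both versions. $\square$

### A.4 Error of DAT

For tuned DAT take $t=T$ and $K=1$. For untuned DAT take any $t$ and $K=L$. Let $P\in\mathcal P(\kappa)$, and condition on a good pilot. We may assume $\delta<\alpha$, since otherwise $\rho\ge c$ and the claims are trivial.

**Variance at a fixed level.** For $v\in(0,1)$, put $f=\mathbb I\{U_t>v\}$ and $H(v)=A+\sum_iw_if_i$. One sample contributes

$$\frac fn+\sum_\ell(w^{(\ell)}-w^{(\ell-1)})(f-Y_\ell)$$

to $H(v)$. By (11) and orthogonality of martingale increments, $\mathbb EH(v)=1-v$ and

$$\operatorname{Var}H(v)\le\frac1n+\sum_\ell\mathbb E\big[W_\ell\,\mathbb I\{f\ne Y_\ell\}\big]. \tag{15}$$

**The cost of one round.** Fix $\ell$ and define

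$$r_\ell=\min(1,\kappa_{j_\ell}+\dots+\kappa_t),\quad\xi=|U_t-U_{j_\ell-1}|,\quad y=|v-p|,\quad h=\varepsilon_\ell+\sqrt{r_\ell}+y.$$

By (1), $\mathbb E\xi\le r_\ell\le h^2$. If $f\ne Y_\ell$, then $U_t-v$ and $\hat U_\ell-p$ lie on opposite sides of zero. Hence

$$|\hat U_\ell-p|\le|\hat U_\ell-U_t|+y\le h+\xi.$$

There are two cases on this event.

- If $\xi\ge h$, then $\psi_\ell(|\hat U_\ell-p|)\le2\xi\,\psi_\ell(h)/h$.
- If $\xi<h$, then $\psi_\ell(|\hat U_\ell-p|)\le2\psi_\ell(h)$. Moreover $|U_{j_\ell-1}-p|\le3h$, which has probability at most $6h$.

Together these give

$$\mathbb E\big[\psi_\ell(|\hat U_\ell-p|)\,\mathbb I\{f\ne Y_\ell\}\big]\le14\,h\,\psi_\ell(h).$$

For both profiles, (5) implies

$$\psi_\ell(h)/h\le K\min\{\log(e/r_\ell),\ \log(eM_\ell)\}.$$

Using $h^2\le3(r_\ell+\varepsilon_\ell^2+y^2)$, we obtain

$$\mathbb E\big[W_\ell\,\mathbb I\{f\ne Y_\ell\}\big]\le\frac{CK}{M_\ell}\Big(\varphi(r_\ell)+(\varepsilon_\ell^2+y^2)\log(eM_\ell)\Big). \tag{16}$$

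**Summing over rounds.** For $\ell\ge2$, the terms of (2) with $j_{\ell-1}<j\le j_\ell$ sum to at least

$$\Big(\frac1{M_\ell}-\frac1{M_{\ell-1}}\Big)\varphi(r_\ell)\ge\frac{\varphi(r_\ell)}{2M_\ell}.$$

The term $1/N$ and the term $j=1$ sum to at least $\varphi(r_1)/M_1$. Thus $\sum_\ell\varphi(r_\ell)/M_\ell\le2V_t$. Combining (10), (15) and (16),

$$\operatorname{Var}H(v)\le CK\big(V_t+\rho^2+\rho\,(v-p)^2\big). \tag{17}$$

**From variance to error.** In the ideal run, $\Gamma_t$ is a lower half-line, possibly empty or all of $\mathbb R$. Let $\hat v$ be its probability under the law of $S_t$. The error of this run is $\mathbb E|\hat v-p|$.

If $H(v)\le\alpha-\delta$, then $\hat v\le v$. If $H(v)>\alpha-\delta$, then $\hat v\ge v$. Apply Chebyshev's inequality at $v=p+\delta\pm x$. A level outside $(0,1)$ contributes nothing to the corresponding tail. By (17) and $\delta\le C\rho$, for $0<x\le1$,

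$$\Pr\big(|\hat v-p-\delta|>x\big)\le CK\Big(\frac{V_t+\rho^2}{x^2}+\rho\Big).$$

Bound this probability by one for $x\le\sqrt{K(V_t+\rho^2)}$, and integrate the displayed bound over the remaining $x\le1$. This gives

$$\mathbb E|\hat v-p|\le C\big(\sqrt{KV_t}+K\rho\big).$$

Bad pilots and aborts add at most $20/m_t$. This proves Theorems 2(b) and 3(a). $\square$

### A.5 Proof of Theorem 3(b)

**A neglected distance scale.** For $1\le i\le\lfloor\log_4T\rfloor$, let

$$Z_i=(a2^{-i-1},a2^{-i}],\qquad\mathcal H=\sum_i1/i\ge c\log\log T.$$

When $S_0$ is uniform, let $\nu_i$ be the expected number of samples with $|S_0-p|\in Z_i$ that are carried through update 1. This number does not depend on the law of later scores. Since $\sum_i\nu_i\le m$, some $i$ has

$$\nu_i\le\frac m{i\mathcal H}.$$

**The task at which that scale matters.** Put $t=\lceil T4^{-i}\rceil\le2T4^{-i}$. Take $g_0=0$ and, for $1\le j\le t$,

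$$g_j=\frac{\mathbb I\{z\in Z_i\}}{16t},\qquad\gamma_j=\frac12.$$

Then $S_0$ is uniform and $\sum_jg_j\le1/16$. By (7), each update has drift at most $4^{-i}/t\le1/T$. Also

$$\Delta=\frac{a2^{-i}}{64}\ge c\sqrt{t/T},$$

so the assumed accuracy implies that required by Lemma 5.

Deletion is irreversible, so each $n_j$ is at most $n_1$. The law of $n_1$ given $\zeta$ does not depend on $\theta$. Lemma 5 therefore applies with $I(\zeta)=\mathbb E[n_1\mid\zeta]/16$ and $\bar I=m/(16i\mathcal H)$. It gives

$$\sup_PD_t(P)\ge c\,2^{-i}\sqrt{i\mathcal H/m}.$$

Finally,

$$V_t\le\frac1{mT}+\frac{\varphi(2\cdot4^{-i})}m\le\frac{Ci4^{-i}}m.$$

Hence $\sup_PD_t(P)\ge c\sqrt{\mathcal HV_t}$. $\square$

### A.6 Proof of Corollary 4

Here $R_0=R_1=1$ and $m_j\asymp M_{\rm cal}/j$. By (9),

$$V_T\asymp\frac1{M_{\rm cal}}\sum_{j=1}^T\varphi(R_j).$$

If $\beta\le1$, then $R_j\ge1/2$ for $j\le T/2$, and the sum has order $T$.

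If $\beta>1$, then $R_j\lesssim j^{1-\beta}$ for all $j$, and $R_j\gtrsim j^{1-\beta}$ for $j\le T/2$. The sum then has the order of $\sum_{j\le T}j^{1-\beta}\log(ej)$. This is $T^{2-\beta}\log T$, $\log^2T$ or $1$, according as $\beta<2$, $\beta=2$ or $\beta>2$.

Since $V_T\ge1/M_{\rm cal}$, the restriction on $T$ ensures $V_T\ge C\rho_T^2$. Theorems 1 and 2 now give the table.

For a class first carried through update $s$, the corresponding rate is at most

$$\frac1N+\frac C{M_{\rm cal}}\Big(s\,\varphi(R_s)+\sum_{j>s}\varphi(R_j)\Big).$$

Because $R_j\ge R_s$ for $j\le s$, this is $O(V_T)$. Theorem 2 gives the statement about later classes. $\square$
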